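\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\widehat{\mathbb{E}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SLR}{S_{\mathrm{LR}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Nearly linear-cost preconditioners for robust elliptic\\ optimal control with rough random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the mean-variance optimal control of a random diffusion equation, with a deterministic distributed $L^2$ control and full observation. A discretization with $N$ samples and $N_h$ linear finite element unknowns gives a linear system that couples all samples. For quasi-uniform meshes in dimension $d\in\{2,3\}$ and a fixed weight of the variance term, we show that a randomized algorithm solves the reduced system in $NN_h$ arithmetic operations, up to logarithmic factors, with no dependence on the regularization parameter. The diffusion coefficient $\kappa$ needs no spatial regularity: for Monte Carlo samples it suffices that $\sup\kappa$ and $1/\inf\kappa$ have finite $d$-th moments. For H\"older continuous log-normal fields and non-obtuse meshes, the cost is moreover polynomial in the standard deviation of $\log\kappa$. Two negative results complete the analysis. The matching Schur complement preconditioner has no spectral bound that is uniform in the regularization parameter over all coefficients of contrast three. A nearly linear solver with polylogarithmic dependence on an arbitrary contrast would solve polynomially conditioned dense $0/1$ linear systems in nearly quadratic time.
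\end{abstract}

\section{Introduction}
In a robust Optimal Control Problem (OCP), one control has to serve all realizations of a random Partial Differential Equation (PDE). Once the expectation is replaced by a quadrature formula with $N$ nodes, the optimality system contains $N$ state and $N$ adjoint equations, all linked through the control. The natural goal is to solve it at roughly the price of $N$ forward solves, however small the regularization parameter $\beta$ is and however irregular the random field is.

For $N=1$, $\beta$-robust preconditioners are classical \cite{PW,SZ}. For general $N$, Nobile and Vanzan \cite{NV} analysed three preconditioners, assuming only continuous realizations and moment bounds on their extrema. The first, due to Kouri and Ridzal \cite{KR}, deteriorates as $\beta\to0$. The second is a matching Schur complement approximation. It is nearly robust in their experiments, but the upper bound on its spectrum was left open. The third is provably $\beta$-robust, but solves a different problem, with an $H^{-1}$ control. They also singled out the combination of small $\beta$ and large variance as unresolved. Later work includes a collective multigrid method, with a two-level analysis for a model problem \cite{CNV}, and preconditioners for stochastic Galerkin discretizations \cite{LOS,LOW}. Stochastic gradient methods \cite{MN} reduce the dependence on $N$, but their guarantees depend on $\beta$. We know of no earlier nearly linear, $\beta$-independent cost bound for an $L^2$ control and several rough samples.

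In this paper we prove such a bound, for the problem of \cite{NV} discretized with linear elements on quasi-uniform meshes in dimension $d\in\{2,3\}$. For a fixed weight of the variance term, Theorem \ref{thm:solver} gives the cost $NN_h$ times a power of $\log(NN_h/\eps)$ for the accuracy $\eps$, multiplied by explicit quantities that depend on the samples but not on $\beta$. It has two consequences for Monte Carlo sampling. First, the coefficient may be merely measurable, provided its supremum and inverse infimum have $d$ moments (Corollary \ref{cor:moments}). In two dimensions this is the moment condition under which \cite{NV} proves well-posedness. Second, let $\kappa=e^{\sigma\xi}$ with $\xi$ a H\"older continuous Gaussian field, for instance one with exponential covariance. On non-obtuse meshes the cost is then polynomial in $\sigma$ (Corollary \ref{cor:lognormal}), whereas the moments entering the bounds of \cite{NV} grow exponentially in $\sigma^2$.

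The difficulty is that the reduced Hessian contains $\sum_i\zeta_iA_i^{-2}$, where $A_i$ are the stiffness matrices and $\zeta_i$ the quadrature weights. Spectral equivalence of the $A_i$ does not pass to their squares. Theorem \ref{thm:matching} shows that this obstacle is real. With two $\beta$-dependent samples taking values in $[2/3,2]$, the matching approximation produces an eigenvalue of order at least $\beta^{-1/2}$.

Our construction compares $\sum_i\zeta_iA_i^{-2}$ with the inverse of a single graph Laplacian. The condition number of this comparison can be as large as $h^{-2}$, but we show that its \emph{mean} eigenvalue is only logarithmic in $1/h$. Randomized Gauss--Seidel relaxation is governed by the mean eigenvalue, so a nearly linear number of steps is enough. Each step changes the source at no more than two nodes. A sparse factorization of each $A_i^{-2}$ lets us perform it with polylogarithmic work per sample.

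Several tools come from elsewhere. The convergence estimate for randomized relaxation is that of \cite{LL}, see also \cite{GO}. Combining a trace bound with cheap updates is the strategy of the Laplacian solver \cite{KOSZ}. We use the Laplacian algorithms of \cite{KS,DKPRS} as black boxes. Our sparse factorization is inspired by localized multiscale decompositions \cite{MP,Ow,CEL}, which were used in \cite{FP} to compress $\E[A^{-1}]$, and its assembly by colouring follows \cite{SO}. The new ingredients are the comparison and trace estimates, a factorization of $A^{-2}$ whose equivalence constants do not depend on the contrast, and their combination.

Sections \ref{sec:notation}--\ref{sec:disc} introduce the notation, the OCP and its discretization. Section \ref{sec:matching} treats the matching technique. Section \ref{sec:prec} constructs the new preconditioner. Section \ref{sec:hard} shows, in the spirit of \cite{KZ}, that the case of arbitrary contrast is as hard as a class of dense linear systems.

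\section{Notation}\label{sec:notation}
We write $|v|$ for the Euclidean norm, $\|B\|$ for the spectral norm and $|v|_B^2=v^\top Bv$. The principal submatrix with indices in $U$ is $B_{UU}$. Positive constants $c,C$ depend only on the domain and on the regularity constants of the mesh, unless stated otherwise. We write $B_1\simeq B_2$ if $cB_2\preceq B_1\preceq CB_2$. A bound $ab^{O(1)}$ stands for $Cab^q$, with $q$ depending only on $d$. Costs are counted in exact operations on real numbers.

A \emph{grounded Laplacian} is a positive definite matrix $\sum_e c_e\delta_e\delta_e^\top$, where $c_e>0$ and each $\delta_e$ is a unit vector $e_x$ or a difference $e_x-e_{x'}$. Equivalently, it is the Laplacian of a connected weighted graph with one row and the corresponding column removed. We quote two results in this form, from \cite[Theorem 3.1]{KS} and \cite[Theorem 2.2]{DKPRS} respectively.

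\begin{lemma}[Laplacian algorithms]\label{lem:lap}
Let $B$ be a grounded Laplacian of size $m\ge2$ with $O(m)$ terms, and let $0<\delta<1/2$. Each of the following can be computed with probability at least $1-\delta$ in $m\log^{O(1)}(m/\delta)$ operations.
\begin{enumerate}
\item[(a)] A symmetric matrix $Z$ with $\frac12B^{-1}\preceq Z\preceq B^{-1}$, in a form that can be applied to a vector at the same cost.
\item[(b)] For a given index set $U$, a grounded Laplacian $\widetilde\Sigma$ with $O(m\log(m/\delta))$ terms such that $\frac12\Sigma\preceq\widetilde\Sigma\preceq\Sigma$, where $\Sigma=((B^{-1})_{UU})^{-1}$.
\end{enumerate}
\end{lemma}

Suppose that $B'\simeq B$ can be applied in $O(m)$ operations. Then $O(\log(1/\eta))$ damped Richardson steps, started from zero and preconditioned by $Z$, define a symmetric matrix lying between $(1-\eta)B'^{-1}$ and $B'^{-1}$. We call this a \emph{solve with accuracy $\eta$}.

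\section{Problem setting}\label{sec:setting}
Let $D\subset(0,1)^d$, $d\in\{2,3\}$, be a polyhedral Lipschitz domain. Let $\kappa(x,\omega)$ be a scalar random field, and denote its essential extrema over $D$ by $\kappa_{\min}(\omega)>0$ and $\kappa_{\max}(\omega)<\infty$. The state $y_\omega\in H^1_0(D)$ solves
\[
-\operatorname{div}(\kappa(\cdot,\omega)\nabla y_\omega)=f+u .
\]
Given a deterministic source $f$, a target $y_d$ and parameters $\beta>0$, $\gamma\ge0$, the OCP of \cite{NV} is
\begin{equation}\label{eq:ocp}
\min_{u\in L^2(D)}\ \frac12\E\|y_\omega-y_d\|_{L^2}^2+\frac\gamma2\E\|y_\omega-\E y_\omega\|_{L^2}^2+\frac\beta2\|u\|_{L^2}^2 .
\end{equation}

\section{Discretization}\label{sec:disc}
We replace $\E$ by $\EQ[X]=\sum_{i=1}^N\zeta_iX(\omega_i)$, with positive weights summing to one, and set $\kappa_i=\kappa(\cdot,\omega_i)$. States and control belong to the space $Y^h\subset H^1_0(D)$ of continuous piecewise linear functions on a conforming, shape-regular and quasi-uniform simplicial mesh of size $h\le1$. Its dimension is $n:=N_h\ge2$, which is comparable to $h^{-d}$, and its nodal basis is $\{\varphi_x\}$. We identify functions in $Y^h$ with their nodal vectors and extend them by zero outside $D$. The mass matrix is $M$, and $A_i$ is the stiffness matrix of $\kappa_i$.

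Eliminating states and adjoints, and taking $w=Mu$ as the unknown, we obtain
\begin{equation}\label{eq:reduced}
\cH w=b,\qquad \cH:=\beta M^{-1}+(1+\gamma)\EQ[A^{-1}MA^{-1}]-\gamma\EQ[A^{-1}]M\EQ[A^{-1}].
\end{equation}
Forming $b$ and recovering the other variables from $w$ requires $O(N)$ uncoupled forward solves and a mass solve. We therefore concentrate on \eqref{eq:reduced}, with an arbitrary right-hand side.

A mesh is \emph{non-obtuse} if the off-diagonal entries of all element stiffness matrices of the Laplacian are nonpositive. The standard triangulations of squares and cubes have this property.

\begin{assumption}[On the samples]\label{ass}
We are given $L\in[1,1/h]$, numbers $\Lambda_i\ge1$ and the nodal values of $L$-Lipschitz functions $g_i:\R^d\to\R$ such that
\[
e^{g_i}\le\kappa_i\le\Lambda_ie^{g_i}\quad\text{a.e. in }D,\qquad i=1,\dots,N .
\]
If $L>1$, the mesh is non-obtuse.
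\end{assumption}

The assumption does not restrict the samples: one can always take $L=1$, $g_i=\log\kappa_{\min}(\omega_i)$ and $\Lambda_i=\kappa_{\max}(\omega_i)/\kappa_{\min}(\omega_i)$. A larger $L$ allows $\Lambda_i$ to measure only the local contrast. For a failure probability $0<\delta<1/2$ we define
\begin{gather*}
\rho(x)^2:=\sum_i\zeta_i\Lambda_i^{-2}e^{-2g_i(x)},\qquad
\chi:=\sup_{x\in D}\frac{\sum_i\zeta_ie^{-2g_i(x)}}{\rho(x)^2},\\
\overline\Lambda:=\frac1N\sum_i\Lambda_i^{d/2},\qquad
\lambda:=L+\log\frac{Nn\max_i\Lambda_i}{\delta}.
\end{gather*}
Note that $1\le\chi\le\max_i\Lambda_i^2$.

\section{Failure of the matching Schur complement technique}\label{sec:matching}
Let $\gamma=0$, and let $K_i=A_i^{-1}M$, which is self-adjoint in $L^2(D)$. Write a vector of adjoint variables as $p=(K_iv_i)_{i=1}^N$. The Schur complement $S$ of the saddle-point system and its matching approximation $\SLR$ from \cite[Section 5.2]{NV} are then given by
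\begin{equation}\label{eq:forms}
p^\top Sp=\EQ\|v\|_{L^2}^2+\beta^{-1}\|\EQ[Kv]\|_{L^2}^2,\qquad
p^\top\SLR p=\EQ\big\|v+\beta^{-1/2}\EQ[Kv]\big\|_{L^2}^2 .
\end{equation}
The eigenvalues of $\SLR^{-1}S$ are at least $1/2$. We show that no $\beta$-independent upper bound in terms of $\kappa_{\min}$ and $\kappa_{\max}$ exists.

\begin{theorem}[Lower bound for $\lambda_{\max}(\SLR^{-1}S)$]\label{thm:matching}
Let $D=(0,1)^2$ and $\gamma=0$, and take two equally weighted samples
\[
\kappa_\pm(x)=\big(1\pm\tfrac12\cos(\beta^{-1/4}x_1)\big)^{-1}\in[2/3,2].
\]
There are $c,\beta_0>0$ such that $\liminf_{h\to0}\lambda_{\max}(\SLR^{-1}S)\ge c\beta^{-1/2}$ for all $\beta\le\beta_0$.
\end{theorem}
\begin{proof}
Norms without a subscript are $L^2$ norms in this proof. Set $\overline K=(K_++K_-)/2$ and $K'=(K_+-K_-)/2$. Given $v'$, insert $v_\pm=\overline v\pm v'$ with $\overline v=-(\sqrt\beta+\overline K)^{-1}K'v'$ into \eqref{eq:forms}. Since $\EQ[Kv]=\overline K\overline v+K'v'$, we get $p^\top\SLR p=\|v'\|^2$ and $p^\top Sp\ge\|\overline v\|^2$. An operator and its adjoint have the same norm, so
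\begin{equation}\label{eq:quot}
\lambda_{\max}(\SLR^{-1}S)\ge\|K'(\sqrt\beta+\overline K)^{-1}\|^2\ge\frac{\|K'u\|^2}{\|(\sqrt\beta+\overline K)u\|^2}\qquad\text{for all }0\ne u\in Y^h .
\end{equation}
By convergence of the finite element method, it suffices to bound the last quotient for one smooth $u$ and the exact solution operators.

Put $\epsilon=\beta^{1/4}$ and $t=x_1/\epsilon$. As functions of $t$, both coefficients have the same mean $\overline\kappa$. Fix $0\ne\psi\in C_c^\infty(D)$ and define
\[
Y=\partial_1\psi,\qquad q=-\overline\kappa\,\partial_2^2\psi,\qquad\phi=4(\partial_1Y-q),\qquad u=-\partial_1\big(\phi\cos(x_1/\epsilon)\big).
\]
Then $\|u\|\le C/\epsilon$. The mean in $t$ of $(\phi\cos t\pm q)/\kappa_\pm$ is $\pm(q+\phi/4)=\pm\partial_1Y$. Hence there are smooth functions $z_\pm(x,t)$, periodic in $t$ and compactly supported in $x$, with $\partial_tz_\pm=(\phi\cos t\pm q)/\kappa_\pm\mp\partial_1Y$. The functions $\widetilde y_\pm=\pm Y+\epsilon z_\pm(x,x_1/\epsilon)$ satisfy, uniformly in $D$,
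\[
\kappa_\pm\nabla\widetilde y_\pm=(\phi\cos t\pm q,\ \pm\kappa_\pm\partial_2Y)+O(\epsilon).
\]
Since $\partial_1q=-\overline\kappa\,\partial_2^2Y$, the negative divergence of the leading term is $u\mp(\kappa_\pm-\overline\kappa)\partial_2^2Y$. The second summand is $O(\epsilon)$ in $H^{-1}(D)$, because $\kappa_\pm-\overline\kappa$ has a bounded primitive in $t$. The energy estimate now gives $\|K_\pm u\mp Y\|\le C\epsilon$. Thus $\|K'u\|\ge\|Y\|/2>0$ for small $\epsilon$, while $\|(\sqrt\beta+\overline K)u\|\le C\epsilon$. The claim follows from \eqref{eq:quot}.
\end{proof}

In this example an oscillating control produces states of order one that cancel in the mean. The Hessian sees these states, but the averaged solution operator does not. Solving exactly with $\sum_i\zeta_iA_i^{-1}$ is therefore not enough.

\section{A randomized preconditioner}\label{sec:prec}
Assumption \ref{ass} is in force throughout this section. We dilate the domain by $1/h$. This multiplies $\cH$ by a scalar and replaces $\beta$ by $\beta h^{-4}$, so it affects none of our statements. The elements now have diameter at most one and comparable to one. Hence $M\simeq I$, and $\|\nabla v\|_{L^2(\tau)}\le C\|v\|_{L^2(\tau)}$ for $v\in Y^h$ on each element $\tau$. With
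\[
\ell:=1/(Lh)\ge1,
\]
we have $D\subset(0,L\ell)^d$, and $g_i$ and $\log\rho$ are $1/\ell$-Lipschitz. In particular, $e^{g_i}$ and $\rho$ vary by a bounded factor on sets of diameter $C\ell$, and by at most $e^{\sqrt dL}$ on $D$. Each $A_i$ has condition number at most $e^{C\lambda}$.

We precondition the matrix
\begin{equation}\label{eq:H}
H:=\cD+(H_0)_{UU},\qquad H_0:=\sum_i\zeta_iA_i^{-2},
\end{equation}
where $U$ is any nonempty set of interior nodes and $\cD$ is any positive diagonal matrix. If $U$ contains all interior nodes and $\cD=\beta I$, then
\begin{equation}\label{eq:equiv}
cH\preceq\cH\preceq C(1+\gamma)H,
\end{equation}
because a variance lies between zero and the second moment.

\subsection{Comparison with a graph Laplacian}
Let $\cL$ be the grounded Laplacian
\[
|v|_\cL^2:=\sum_{\{x,x'\}}\rho(x)^{-2}(v(x)-v(x'))^2,
\]
where the sum runs over the mesh edges and $x$ is either endpoint. Then $|v|_\cL^2$ is comparable to $\int_D\rho^{-2}|\nabla v|^2$. We first show that $\cL^{-1}$ is a lower bound for $H_0$, except in a few directions.

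\begin{lemma}[Lower bound]\label{lem:lower}
There is a subspace $V\subset\R^n$ of codimension at most $CL^d$ such that $u^\top\cL^{-1}u\le Cu^\top H_0u$ for all $u\in V$. Moreover, $\cL^{-1}\preceq e^{CL}H_0$.
\end{lemma}
\begin{proof}
Let $\eta_j$ be the piecewise multilinear hat functions of the lattice $\ell\mathbb Z^d$ whose supports meet $\overline D$. There are at most $CL^d$ of them. Let $Q_j\subset Q_j'$ be the closed cubes of sides $4\ell$ and $6\ell$ centred at the vertex $z_j$ of $\eta_j$. Call $j$ interior if $Q_j\subset D$. Define $V$ as the orthogonal complement of the nodal vectors of the interior $\eta_j$.

Take $v\in Y^h$. Let $a_j$ be the mean of $v$ on $Q_j'$ if $j$ is interior, and $a_j=0$ otherwise. In the latter case $v$ vanishes on a fixed fraction of $Q_j'$, since $D$ is Lipschitz. In both cases the Poincar\'e inequality gives $\|v-a_j\|_{L^2(Q_j')}\le C\ell\|\nabla v\|_{L^2(Q_j')}$. The nodal interpolant $v_j$ of $\eta_j(v-a_j)$ belongs to $Y^h$ and is supported in $Q_j$. The product rule along edges yields $\|\nabla v_j\|_{L^2}\le C\|\nabla v\|_{L^2(Q_j')}$.

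Let $u\in V$ and $y_i=A_i^{-1}u$. Then $u^\top v=\sum_ju^\top v_j$, and the inverse inequality gives
\[
|u^\top v_j|=\Big|\int_D\kappa_i\nabla y_i\cdot\nabla v_j\Big|\le C\Lambda_ie^{g_i(z_j)}\|y_i\|_{L^2(Q_j)}\|\nabla v\|_{L^2(Q_j')}\qquad\text{for every }i.
\]
We divide by $\Lambda_ie^{g_i(z_j)}$, square, and average over $i$, obtaining
\[
|u^\top v_j|\le C\big(\EQ\|y\|^2_{L^2(Q_j)}\big)^{1/2}\rho(z_j)^{-1}\|\nabla v\|_{L^2(Q_j')} .
\]
The cubes have bounded overlap, so summing over $j$ gives $|u^\top v|\le C|u|_{H_0}|v|_\cL$. The choice $v=\cL^{-1}u$ proves the first claim.

For the second, fix $z\in D$ and let $u$ be arbitrary. Then $|u^\top v|\le C\Lambda_ie^{g_i(z)+\sqrt dL}|y_i|\,\|\nabla v\|_{L^2}$ and $\rho(z)^{-1}\|\nabla v\|_{L^2}\le Ce^{\sqrt dL}|v|_\cL$. We conclude in the same way.
\end{proof}

There is no corresponding upper bound: for $\kappa_i\equiv1$, the largest eigenvalue of $\cL H_0$ is of order $h^{-2}$. The next Lemma shows that the mean eigenvalue is nevertheless small. Its proof expresses, through a truncation as in \cite{BG}, that a unit source cannot drive more than a unit current through any level set.

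\begin{lemma}[Trace bound]\label{lem:trace}
We have $\tr(\cL H_0)\le C\chi L^dn\log n$.
\end{lemma}
\begin{proof}
Consider the at most $CL^d$ closed cubes $Q$ of the lattice $\ell\mathbb Z^d$ whose interior meets $D$, and pick $x_Q\in Q\cap D$. Fix a sample $i$ and an interior node $z$, and let $y=A_i^{-1}e_z$. Let $\widehat Q$ be the union of the elements meeting $Q$. Let $a$ and $b$ be the minimum and maximum of $y$ on $\widehat Q$, and set $m=\|\nabla y\|_{L^2(\widehat Q)}$.

We first claim that
\begin{equation}\label{eq:osc}
b-a\le Cm\sqrt{\log n}.
\end{equation}
Since $\nabla y$ is constant on elements, $|\nabla y|\le Cm$ on $\widehat Q$. If $\overline y$ is the mean of $y$ on $Q$, then \cite[Lemma 7.16]{GT}
\[
|y(x)-\overline y|\le C\int_Q|x-x'|^{1-d}|\nabla y(x')|\,dx',\qquad x\in Q.
\]
The region $|x-x'|\le1$ contributes at most $Cm$. By the Cauchy--Schwarz inequality, the rest contributes at most $Cm(\int_1^{\sqrt d\ell}r^{1-d}dr)^{1/2}\le Cm\sqrt{\log n}$, because $d\ge2$. Finally, $y$ varies by at most $Cm$ on each element of $\widehat Q$. This proves \eqref{eq:osc}.

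Next, let $\Phi(s)=\min\{b,\max\{a,s\}\}$, and let $v\in Y^h$ have nodal values $\Phi(y(x))-\Phi(0)$. Then $\nabla v=\nabla y$ on $\widehat Q$. On a non-obtuse element, $\nabla v\cdot\nabla y$ is a nonnegative combination of the products $(v(x)-v(x'))(y(x)-y(x'))$ over the edges. It is therefore nonnegative, since $\Phi$ is monotone. If $L=1$, then $\widehat Q=\overline D$ and no condition on the mesh is needed. In both cases
\[
ce^{g_i(x_Q)}m^2\le\int_D\kappa_i\nabla y\cdot\nabla v=v(z)\le b-a .
\]
Together with \eqref{eq:osc}, this gives $m^2\le Ce^{-2g_i(x_Q)}\log n$. Consequently
\[
\tr(\cL H_0)=\sum_z\sum_i\zeta_i|A_i^{-1}e_z|_\cL^2\le Cn\log n\sum_Q\frac{\sum_i\zeta_ie^{-2g_i(x_Q)}}{\rho(x_Q)^2}\le C\chi L^dn\log n .\qedhere
\]
\end{proof}

\subsection{A sparse factorization for each sample}
In this subsection we fix a sample and drop its index. Our aim is a matrix $X$ with sparse columns such that $|Xu|$ is comparable to $|A^{-1}u|$. Let $K$ be the diagonal matrix of the nodal values of $e^g$. Set
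\[
\theta:=c_0\Lambda^{-1/2},\qquad J:=\max\{0,\lfloor\log_2(\theta\ell)\rfloor\},
\]
where the constant $c_0\le1$ is chosen below. Note that $J+1\le C\log n$.

For $1\le k\le J$, let $\cQ_k$ be the set of dyadic cubes of side $2^k$ whose interior meets $D$. To $Q\in\cQ_k$ we associate the vector $r_Q=2^{-kd/2}(\int_Q\varphi_x)_x$ and a mesh node $x_Q$ within distance one of $Q$. For $k=0$, the elements of $\cQ_0$ are the interior nodes $Q=\{x\}$, with $r_Q=e_x$ and $x_Q=x$. Let $R_k$ be the matrix with rows $r_Q^\top$, and define
\[
W_k:=4^{-k}\sum_{Q\in\cQ_k}e^{g(x_Q)}r_Qr_Q^\top,\qquad\cA_k:=A+W_k .
\]
Each $R_k$ has $O(n)$ nonzero entries. For $k\ge1$, $|R_kv|$ is the $L^2$ norm of the projection of $v$ onto piecewise constants. Hence $\|R_k\|\le C$ and $|R_{k+1}v|\le C|R_kv|$ for all levels.

We have $2^k\le\ell$, so $e^g$ varies by a bounded factor near each $Q$. It follows that $K^{-1/2}W_kK^{-1/2}$ has nonnegative entries and row sums at most $C4^{-k}$, and that it couples only nodes at distance at most $C2^k$. It also follows that
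\begin{equation}\label{eq:W}
W_k\preceq C4^{-k}K,\qquad|K^{-1}W_kv|\le C4^{-k}|R_kv|,\qquad\cA_k\succeq c4^{-k}K .
\end{equation}
The last bound is trivial for $k=0$. For $k\ge1$, multiply the Poincar\'e inequality $\|v\|_{L^2(Q)}^2\le(r_Q^\top v)^2+C4^k\|\nabla v\|^2_{L^2(Q)}$ by $4^{-k}e^{g(x_Q)}$, sum over $Q$, and use $e^g\le\kappa$.

The following Lemma is an estimate of Combes--Thomas type \cite{CT}. Functions act as diagonal matrices through their nodal values.

\begin{lemma}[Localization]\label{lem:CT}
Let $c_0$ be small enough, $J\ge1$ and $0\le k\le J$. For every $\theta2^{-k}$-Lipschitz function $\psi$,
\[
\|e^\psi\cA_k^{-1}Ke^{-\psi}\|\le C4^k .
\]
\end{lemma}
\begin{proof}
Let $B=K^{-1/2}\cA_kK^{-1/2}$ and $\phi=\psi-g/2$. Since $2^k\le\theta\ell$, the function $\phi$ is $2\theta2^{-k}$-Lipschitz. The symmetric part of $e^\phi Be^{-\phi}$ is $B+E$, where
\[
E_{xx'}=B_{xx'}\big(\cosh(\phi(x)-\phi(x'))-1\big).
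\]
The matrix $K^{-1/2}AK^{-1/2}$ couples nodes at distance at most one and has absolute row sums at most $C\Lambda$. It thus contributes at most $C\Lambda\theta^24^{-k}$ to the absolute row sums of $E$. The term $W_k$ contributes at most $C\theta^24^{-k}$. Hence $\|E\|\le Cc_0^24^{-k}$.

By \eqref{eq:W}, $B+E\succeq c4^{-k}I$ when $c_0$ is small. The inverse of $e^\phi Be^{-\phi}$ therefore has norm at most $C4^k$, and this inverse equals $e^\psi\cA_k^{-1}Ke^{-\psi}$.
\end{proof}

\begin{lemma}[Sparse factorization]\label{lem:X}
With probability at least $1-\delta/(3N)$, one can compute in $\Lambda^{d/2}n\lambda^{O(1)}$ operations a matrix $X$ with at most $Cn\log n$ rows and at most $C\Lambda^{d/2}\lambda^{d+1}$ nonzero entries per column, such that
\begin{equation}\label{eq:X}
\frac c{\log n}A^{-2}\preceq X^\top X\preceq C(\log n)A^{-2}.
\end{equation}
\end{lemma}
\begin{proof}
We first prove \eqref{eq:X} for the matrix $\widehat X$ obtained by stacking
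\[
R_0\cA_0^{-1},\ \dots,\ R_{J-1}\cA_{J-1}^{-1},\ R_JA^{-1}.
\]
If $J=0$, then $\widehat X=A^{-1}$, so assume $J\ge1$. Lemma \ref{lem:CT} with $\psi=0$ and \eqref{eq:W} give $|\cA_k^{-1}W_jv|\le C4^{k-j}|R_jv|$. Let $y=A^{-1}u$ and $y_k=\cA_k^{-1}u$. We have the identities
\[
y-y_k=\cA_k^{-1}W_ky,\qquad y_{k+1}-y_k=\cA_{k+1}^{-1}(W_k-W_{k+1})y_k .
\]
The first gives $|y_k|\le C|y|$, and thus $|\widehat Xu|^2\le C(J+1)|y|^2$. It also gives $|y-y_J|\le C|R_Jy|$. The second gives $|y_{k+1}-y_k|\le C|R_ky_k|$. Since $R_0=I$, a telescoping sum yields
\[
|y|\le C\sum_{k<J}|R_ky_k|+C|R_Jy|\le C\sqrt{J+1}\,|\widehat Xu| .
\]
This proves \eqref{eq:X} for $\widehat X$.

Let $\kappa_0=\min_{\overline D}e^g$. The smallest singular value of $\widehat X$ is at least $e^{-C\lambda}/\kappa_0$, and $\widehat X$ has at most $Cn\log n$ rows. It is therefore enough to approximate every row with Euclidean error at most $e^{-C'\lambda}/\kappa_0$, for a large constant $C'$. The block $R_JA^{-1}$ has at most $C(L/\theta)^d$ rows, also when $J=0$. We compute each of them by one solve with $A$.

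The rows of the block $k<J$ are the vectors $z_Q=\cA_k^{-1}r_Q$. Set $\varrho=C''\lambda/\theta$ and $\mathcal N_Q=\{x:\dist(x,Q)\le\varrho2^k\}$. Lemma \ref{lem:CT} with $\psi=\theta2^{-k}\dist(\cdot,Q)$ shows that the part of $z_Q$ outside $\mathcal N_Q$ has norm at most $C4^ke^{-C''\lambda}/\kappa_0$. Colour $\cQ_k$ periodically with $C\varrho^d$ colours, so that sets $\mathcal N_Q$ of the same colour are disjoint. For each colour, solve $\cA_kz=\sum r_Q$, where the sum is over the cubes of that colour, and approximate $z_Q$ by the restriction of $z$ to $\mathcal N_Q$. The error is bounded by the sum of at most $Cn$ of the tails just estimated. It is small enough if $C''$ is large.

Each solve contributes at most one nonzero entry to each column. The total number of solves is at most
\[
C\big(J\varrho^d+(L/\theta)^d\big)\le C\Lambda^{d/2}\lambda^{d+1}.
\]

It remains to carry them out. By shape regularity, $A\simeq\cL_A$, where $\cL_A$ is the grounded Laplacian whose weight on an edge is the sum of the means of $\kappa$ over the adjacent elements; compare \cite{BHV}. By \eqref{eq:W}, $\cA_k\simeq\cL_A+4^{-k}K$, which is again a grounded Laplacian. The matrices $A$ and $\cA_k$ can be applied in $O(n)$ operations, and their eigenvalues lie in $[e^{-C\lambda}\kappa_0,e^{C\lambda}\kappa_0]$. Hence solves with accuracy $e^{-O(\lambda)}$ suffice. Each costs $n\lambda^{O(1)}$ by Lemma \ref{lem:lap}(a), which we invoke $J+1$ times with failure probability $\delta/(3N(J+1))$.
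\end{proof}

\subsection{Construction and spectral bounds}
Set $G:=\cD+(\cL^{-1})_{UU}$. Attach to each node $x\in U$ of the graph of $\cL$ a new leaf, through an edge of weight $1/\cD_{xx}$. If currents $u$ are injected at the leaves, their potentials are $Gu$. Thus $G$ is a principal submatrix of the inverse of a grounded Laplacian. Lemma \ref{lem:lap}(b) provides, with probability at least $1-\delta/3$, a matrix $\Psi$ such that
\begin{equation}\label{eq:Psi}
\tfrac12G^{-1}\preceq\Psi\Psi^\top\preceq G^{-1}.
\end{equation}
It has $q\le Cn\lambda$ columns, each with at most two nonzero entries.

The preconditioner is built as follows.
\begin{enumerate}
\item For each sample, compute the matrix $X_i$ of Lemma \ref{lem:X}. Stack the matrices $\sqrt{\zeta_i}X_i$ and keep the columns in $U$. Call the result $X$.
\item Compute $\Psi$ and $Y:=X\Psi$. Compute the diagonal of $T:=I+Y^\top Y$, without forming $T$.
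\item Draw $t:=\lceil\tr T\,\log(6q/\delta)\rceil$ independent indices $j_1,\dots,j_t$, choosing $j$ with probability $T_{jj}/\tr T$, and store them.
\item Let $\mathcal Rr$ be the result of the Gauss--Seidel updates $z_j\leftarrow z_j+(r-Tz)_j/T_{jj}$, started from $z=0$ and performed for $j=j_1,\dots,j_t,j_t,\dots,j_1$. Define
\[
P^{-1}:=\Psi\mathcal R\Psi^\top .
\]
\end{enumerate}
The indices are drawn only once, so $P^{-1}$ is a fixed linear map.

\begin{theorem}[Spectrum and cost of the preconditioner]\label{thm:prec}
Let Assumption \ref{ass} hold, and let $H$ be given by \eqref{eq:H}, with arbitrary $U$ and $\cD$. The following statements hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] The matrix $P$ is symmetric positive definite, and the eigenvalues of $P^{-1}H$ lie in $[e^{-CL}/\log N_h,\ C\log N_h]$. At most $CL^d$ of them are smaller than $c/\log N_h$.
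\item[(b)] The construction and each application of $P^{-1}$ cost at most $\chi\overline\Lambda\,NN_h\lambda^{O(1)}$ operations.
\end{enumerate}
In particular, for $L=1$ the condition number is at most $C\log^2N_h$.
\end{theorem}
\begin{proof}
With probability at least $1-2\delta/3$, both \eqref{eq:Psi} and the conclusion of Lemma \ref{lem:X} for all samples hold. We condition on this event. Then $F:=X^\top X$ satisfies
\begin{equation}\label{eq:F}
\frac c{\log n}(H_0)_{UU}\preceq F\preceq C(\log n)(H_0)_{UU}.
\end{equation}

A Gauss--Seidel update multiplies the error by $I-\Pi_j$, where $\Pi_j$ is the $T$-orthogonal projector onto $e_j$. Since $T\succeq I$, we have as in \cite{LL}, for every vector $v$,
\[
\sum_j\frac{T_{jj}}{\tr T}|(I-\Pi_j)v|_T^2=|v|_T^2-\frac{|Tv|^2}{\tr T}\le\Big(1-\frac1{\tr T}\Big)|v|_T^2 .
\]
Let $E=(I-\Pi_{j_t})\cdots(I-\Pi_{j_1})$. Summing over a $T$-orthonormal basis shows that the expected square of the $T$-operator norm of $E$ is at most $qe^{-t/\tr T}\le\delta/6$. By Markov's inequality, this square is at most $1/2$ with probability at least $1-\delta/3$. We have $\mathcal R=(I-E^*E)T^{-1}$, with $E^*$ the $T$-adjoint of $E$. Hence $\mathcal R$ is symmetric and $\frac12T^{-1}\preceq\mathcal R\preceq T^{-1}$.

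The identity
\[
\Psi T^{-1}\Psi^\top=(I+\Psi\Psi^\top F)^{-1}\Psi\Psi^\top=\big((\Psi\Psi^\top)^{-1}+F\big)^{-1}
\]
and \eqref{eq:Psi} now give $G+F\preceq P\preceq4(G+F)$. Since $\cD\preceq G$, the lower bound in \eqref{eq:F} implies $H\preceq C(\log n)P$. Lemma \ref{lem:lower} and the upper bound in \eqref{eq:F} imply $P\preceq e^{CL}(\log n)H$. They also imply $|u|_P^2\le C(\log n)|u|_H^2$ whenever the zero extension of $u$ lies in $V$. Claim (a) follows from the Courant--Fischer theorem.

To prove (b), note that $G^{-1}\preceq((\cL^{-1})_{UU})^{-1}$, and that the zero extension of the latter matrix is bounded above by $\cL$. Therefore, by Lemma \ref{lem:trace},
\[
\tr T=q+\tr(\Psi\Psi^\top F)\le q+C(\log n)\tr(\cL H_0)\le C\chi L^dn\lambda^2,
\]
so that $t\le C\chi n\lambda^{d+3}$. Each column $Y_j$ of $Y$ has at most $CN\overline\Lambda\lambda^{d+1}$ nonzero entries. If the vector $Yz$ is stored along with $z$, then evaluating $(Tz)_j=z_j+Y_j^\top(Yz)$ and updating $Yz$ involve only these entries. An application of $P^{-1}$ thus costs at most $C\chi\overline\Lambda Nn\lambda^{2d+4}$ operations. The cost of the construction follows from Lemmas \ref{lem:lap} and \ref{lem:X} and from the same counts.
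\end{proof}

\subsection{Cost of solving the optimal control problem}
\begin{theorem}[Nearly linear cost]\label{thm:solver}
Let Assumption \ref{ass} hold, and let $\beta>0$, $\gamma\ge0$ and $0<\eps<1/2$. For any right-hand side of \eqref{eq:reduced}, with probability at least $1-2\delta$, one can compute $\widetilde w$ with $|\widetilde w-w|_\cH\le\eps|w|_\cH$ in at most
\[
\sqrt{1+\gamma}\;\chi\overline\Lambda\;NN_h\Big(\lambda+\log\frac{1+\gamma}\eps\Big)^{O(1)}
\]
operations. This bound does not depend on $\beta$.
\end{theorem}
\begin{proof}
Define $\widetilde\cH$ by replacing $M^{-1}$ and each $A_i^{-1}$ in \eqref{eq:reduced} with a solve of accuracy $\eta$. All these solves are available with probability at least $1-\delta$. The error made in $A_i^{-1}v$ is at most $\eta e^{C\lambda}|A_i^{-1}v|$. Hence we can choose $\eta$ with $\log(1/\eta)\le C\lambda+\log((1+\gamma)/\eps)$ such that
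\[
(1-\eps/8)\cH\preceq\widetilde\cH\preceq(1+\eps/8)\cH .
\]
It then suffices to solve $\widetilde\cH\widehat w=b$ with relative error $\eps/4$ in the energy norm. We use the conjugate gradient method with the preconditioner $P$, where $U$ contains all interior nodes and $\cD=\beta I$.

By \eqref{eq:equiv} and Theorem \ref{thm:prec}, the spectrum of $P^{-1}\widetilde\cH$ lies in an interval $[a_0,a_2]$, and only $m\le CL^d$ eigenvalues $\mu_j$ are smaller than a number $a_1$, where
\[
a_2/a_1\le C(1+\gamma)\log^2n,\qquad a_2/a_0\le(1+\gamma)e^{C\lambda}.
\]
Following \cite{AL}, we multiply the Chebyshev residual polynomial of degree $k$ for $[a_1,a_2]$ by $\prod_j(1-s/\mu_j)$. On the spectrum, the product has modulus at most $2(a_2/a_0)^m\exp(-2k\sqrt{a_1/a_2})$. Thus
\[
C\sqrt{1+\gamma}\,\log n\,\Big(L^d\big(\lambda+\log(1+\gamma)\big)+\log\frac1\eps\Big)
\]
iterations suffice. Each requires $O(N)$ solves and one application of $P^{-1}$.
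\end{proof}

In the next two corollaries the samples are independent and $\zeta_i=1/N$. Probabilities refer to both the samples and the algorithm.

\begin{corollary}[Measurable coefficients]\label{cor:moments}
Suppose that $\kappa_{\max}$ and $1/\kappa_{\min}$ belong to $L^d(\Omega)$. On any mesh as in Section \ref{sec:disc}, with probability at least $1-3\delta$, system \eqref{eq:reduced} can be solved with relative energy error $\eps$ in
\[
C_{\kappa,\delta}\sqrt{1+\gamma}\;NN_h\log^{O(1)}\big((1+\gamma)NN_h/\eps\big)
\]
operations. The constant depends on the two moments and on $\delta$, but not on $\beta$, $h$ or $N$.
\end{corollary}
\begin{proof}
Take $L=1$, $g_i=\log\kappa_{\min}(\omega_i)$ and $\Lambda_i=\kappa_{\max}(\omega_i)/\kappa_{\min}(\omega_i)$. By the Cauchy--Schwarz inequality,
\[
\chi=\frac{\EQ[\kappa_{\min}^{-2}]}{\EQ[\kappa_{\max}^{-2}]}\le\EQ[\kappa_{\min}^{-2}]\,\EQ[\kappa_{\max}^2],\qquad
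\overline\Lambda^2\le\EQ[\kappa_{\min}^{-d}]\,\EQ[\kappa_{\max}^d].
\]
Markov's inequality bounds these empirical moments independently of $N$, with probability at least $1-\delta$. Finally $\max_i\Lambda_i\le N\overline\Lambda$, and Theorem \ref{thm:solver} applies.
\end{proof}

\begin{corollary}[Log-normal coefficients of large variance]\label{cor:lognormal}
Let $\kappa=e^{\sigma\xi}$, where $\sigma>0$ and $\xi$ is a Gaussian field with realizations in $C^{0,\alpha}(\overline D)$, $0<\alpha\le1$. On a non-obtuse mesh as in Section \ref{sec:disc}, with probability at least $1-3\delta$, system \eqref{eq:reduced} can be solved with relative energy error $\eps$ in
\[
C_\xi\sqrt{1+\gamma}\;NN_h\Big((1+\sigma)\log\frac{(1+\gamma)NN_h}{\eps\delta}\Big)^{O(1)/\alpha}
\]
operations. The constant does not depend on $\sigma$, $\beta$, $h$ or $N$.
\end{corollary}
\begin{proof}
By Fernique's theorem \cite{Bo}, with probability at least $1-\delta$ the H\"older seminorms of all $N$ samples of $\xi$ are at most $\Xi:=C_\xi\sqrt{\log(N/\delta)}$. Set $L=1+(\sigma\Xi)^{1/\alpha}$. If $Lh>1$, then $N_h\le CL^d$. In that case we form and factor $\cH$ in $O(NN_h^3)$ operations, which is within the bound.

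Otherwise, choose at most $CL^d$ points $x_j\in D$ such that each point of $D$ is within distance $1/L$ of one of them. Define the $L$-Lipschitz functions
\[
g_i(x)=\min_j\big(\log\kappa_i(x_j)+L|x-x_j|\big)-2 .
\]
Their nodal values cost $O(NN_hL^d)$ operations. Since
\[
|\log\kappa_i(x)-\log\kappa_i(x')|\le(L|x-x'|)^\alpha\le1+L|x-x'|,
\]
we have $g_i\le\log\kappa_i\le g_i+3$. Thus Assumption \ref{ass} holds with $\Lambda_i=e^3$, and Theorem \ref{thm:solver} applies.
\end{proof}

\begin{remark}
If mass lumping is used for the control, the reduced Hessian for any set $U$ of control nodes and any positive nodal regularization weights satisfies \eqref{eq:equiv} for a suitable $\cD$. Theorems \ref{thm:prec} and \ref{thm:solver} then cover local controls, as well as the linear systems of active set and interior point methods for box constraints. They do not bound the number of outer iterations of those methods.
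\end{remark}

\section{Coefficients of arbitrary contrast}\label{sec:hard}
Our bounds are polynomial in $L$ and in the local contrasts $\Lambda_i$. A single diffusion problem, by Lemma \ref{lem:lap}, can be solved at a cost that is at most polylogarithmic in the contrast. It is natural to ask whether the same holds for the OCP. We show that five samples already encode a dense linear system. An analogous result for multicommodity Laplacians is proved in \cite{KZ}.

\begin{theorem}[Reduction from dense linear systems]\label{thm:hard}
Let $B\in\{0,1\}^{k\times k}$ be invertible, $r\in\{0,1\}^k$ and $t\ge1$. In $O(k^2)$ operations one can construct an instance of \eqref{eq:reduced} on a uniform mesh of the unit square, with $N=5$, $N_h=O(k^2)$, $\gamma=0$ and coefficients of contrast $t^3$, that has the following property. From any $\widetilde w$ with $|\widetilde w-w|_\cH\le\frac12|w|_\cH$, one obtains in $O(k)$ operations a vector $x$ with
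\[
|Bx-r|\le k^{O(1)}(1+|B^{-1}r|)/t .
\]
\end{theorem}
\begin{proof}
Let $m=6k+13$. We dilate the square to $(0,m)^2$ and mesh it with unit cells, each cut along a diagonal. We take $\zeta_i=1/5$, and $\beta=1$ in the dilated variables. Let $\Gamma\in\{0,1\}^{(k+1)\times(k+1)}$ be the matrix $(B\ \ r)$ completed by a zero row. For $1\le j,l\le k+1$, call the cell $Q_{jl}=[6l,6l+1]\times[6j,6j+1]$ a \emph{block}. We define five unions of closed cells, each containing all blocks.
\begin{itemize}
\item $E_1$ is the union of the strips $[6l,6l+1]\times[0,m]$, and $E_2$ that of the strips $[0,m]\times[6j,6j+1]$.
\item $E_3$ and $E_4$ are the unions of the rectangles $[6l,6l+1]\times[6j,6j+7]$, $1\le l\le k+1$, over the even and the odd $j\in\{0,\dots,k+1\}$ respectively.
\item $E_5$ consists, for each $1\le j\le k+1$, of an upper bar $[6,6k+7]\times[6j+2,6j+3]$, a lower bar $[0,m]\times[6j-2,6j-1]$, and one tooth for each $l$. The tooth is $[6l,6l+1]\times[6j,6j+2]$ if $\Gamma_{jl}=1$, and $[6l,6l+1]\times[6j-1,6j+1]$ otherwise.
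\end{itemize}
Set $\kappa_i=t^2$ on $E_i$ and $\kappa_i=1/t$ elsewhere. Let $b$ be the indicator vector of the four nodes of $Q_{1,k+1}$.

Let $A_i'$ be the stiffness matrix of the indicator function of $E_i$. Its kernel $V_i$ is spanned by the unit vectors of the nodes outside $E_i$ and by the indicator vectors of the components of $E_i$ that do not touch the boundary. For $v\in V_i$ we have $|A_iv|\le C|v|/t$, and hence
\begin{equation}\label{eq:constraint}
|v^\top\widetilde w|=|(A_iv)^\top A_i^{-1}\widetilde w|\le C|v|\,|\widetilde w|_\cH/t .
\end{equation}
Let $s_{jl}$ be the sum of $\widetilde w$ over the nodes of $Q_{jl}$. We apply \eqref{eq:constraint} to the spanning vectors. Up to errors $k^{O(1)}|\widetilde w|_\cH/t$, samples 1 and 2 show that $\widetilde w$ vanishes outside the blocks. Samples 3 and 4 then give $s_{jl}+s_{j+1,l}=0$, and sample 5 gives $\sum_l\Gamma_{jl}s_{jl}=0$. Therefore
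\[
|\Gamma(s_{1l})_l|\le k^{O(1)}|\widetilde w|_\cH/t .
\]
Moreover, $s_{1,k+1}=b^\top\widetilde w=w^\top\cH\widetilde w\ge\frac12|w|_\cH^2$ and $|\widetilde w|_\cH\le\frac32|w|_\cH$. The vector with entries $x_l=-s_{1l}/s_{1,k+1}$, $l\le k$, thus satisfies
\begin{equation}\label{eq:res}
|Bx-r|\le k^{O(1)}/(t|w|_\cH).
\end{equation}

It remains to bound $|w|_\cH$ from below. Let $x^*=(-B^{-1}r,1)$. Let $w^*$ take the value $(-1)^{j-1}x_l^*$ at one node of each block $Q_{jl}$, and zero at all other nodes. Then $b^\top w^*=1$, and $w^*$ is orthogonal to every $V_i$. The matrix $A_i'$ is a graph Laplacian with Dirichlet conditions and with nonzero weights at least $1/2$, so its nonzero eigenvalues are at least $c/n^2$. From $A_i\succeq t^2A_i'$ and $\|A_i^{-1}\|\le Cnt$ we obtain
\[
|A_i^{-1}w^*|^2\le\|A_i^{-1}\|\,(w^*)^\top A_i^{-1}w^*\le Cn^3|w^*|^2/t .
\]
Hence $|w^*|_\cH\le k^{O(1)}|x^*|$. Since $1=w^\top\cH w^*\le|w|_\cH|w^*|_\cH$, the claim follows from \eqref{eq:res}.
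\end{proof}

The right-hand side used here does arise from \eqref{eq:ocp}: take $y_d=0$ and the load vector $f=Mb/\beta$, and shift the unknown by $f$.

Suppose that \eqref{eq:reduced} could be solved for all coefficients in $NN_h$ operations times a power of the logarithms of $N_h$ and of the contrast. Choosing $t=k^{O(1)}(1+|B^{-1}r|)/\eps$, we could then solve every dense $0/1$ system with polynomially bounded inverse, with residual $\eps$, in $k^2$ operations times a power of $\log(k/\eps)$. No such algorithm is known; see \cite{DNR} for the state of the quadratic-time problem. Theorem \ref{thm:hard} is thus a conditional barrier, not an unconditional lower bound.

\section{Conclusion}
For distributed control and full observation in two and three dimensions, the reduced system of a robust elliptic OCP can be solved at nearly the cost of $N$ forward problems, uniformly in $\beta$. Moment bounds on the extrema of the coefficient suffice, with no spatial regularity. For H\"older log-normal fields on non-obtuse meshes, small regularization and large variance can be handled together, at a cost polynomial in $\sigma$.

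These are complexity results in exact arithmetic. The logarithmic factors are large, the relaxation is sequential across its steps, and we have not tested the method numerically. A practical version with fewer logarithms remains to be developed. It is also open whether Corollary \ref{cor:lognormal} holds on general meshes, and whether the method extends to partial observation, where Lemma \ref{lem:lower} is no longer available.

\end{document}
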